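\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bB}{\bar B}
\newcommand{\bH}{\bar H}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Data Removal from Sparse Models in Dimension-Free Memory:\\ An Algorithm and a Sharp Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study data deletion for $\ell_1$-regularized models that select a few of $d$ features from $n$ records. Newton-type removal methods store a $d\times d$ matrix, which in this setting can be larger than the dataset. We determine, up to logarithmic factors, how many deletions can be served from memory that depends on $d$ only through logarithms. For any excess risk $\alpha$ down to nearly $n^{-1/2}$, and with no condition on the correlations between features, we give an online algorithm that returns the retrained model exactly. It does so with certainty after any $\widetilde\Omega(n\alpha^{3/2})$ requests, and with high probability after $n/2$ further requests in random order. For least squares it stores $\tO(\alpha^{-2})$ numbers in expectation, and typically $\tO(s^2)$ if the model selects $s$ features on average. The exponent $3/2$ is optimal: a polylogarithmic factor more worst-case requests force every accurate learner with bounded $\ell_1$ norm to store $\Omega(d)$ bits, even for approximate unlearning. Finally, the algorithm extends to pipelines that tune the penalty by cross-validation, select features and refit.
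\end{abstract}

\section{Introduction}
The right to be forgotten lets a person withdraw their data from an organization and, on a common reading, from the models trained on it. Retraining honors such a request, but it requires keeping the training set and processing it again. Machine unlearning aims for the same outcome from a small summary of the data.

Suriyakumar and Wilson~\cite{sw} extended this program to non-smooth penalties such as the $\ell_1$ norm. Their proximal infinitesimal jackknife serves requests from a stored Hessian. They also showed that its guarantee can fail when the penalty is tuned on the data, and they warned that feature selection is likely to leak in a similar way. Both concerns meet in the Lasso. It is used to select features, often with $d\gg n$. In that regime the Hessian is singular and has more entries than the dataset, while the model itself may have only a few dozen coefficients.

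\emph{Can a sparse model be unlearned without remembering the features it did not select?} The difficulty is that a deletion can bring a new feature into the model. With correlated features, very many can be close to entering. We show that the answer is yes up to a sharp number of worst-case requests, and yes far beyond that number for random requests. We make three contributions.

\begin{itemize}[leftmargin=15pt]
\item \emph{Exact removal in dimension-free memory.} We give a randomized Lasso for which a shortlist, computed once at training time, contains every feature that will be selected later. Its expected length is at most about four times the expected support size. At excess risk $\alpha$ it covers all sequences of $\widetilde\Omega(n\alpha^{3/2})$ requests, and with high probability it also covers $n/2$ random requests (Theorems~\ref{thm:main} and~\ref{thm:gen}). This holds for every dataset with bounded entries, for losses including least squares and logistic regression.
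\item \emph{A matching limit for worst-case requests.} Beyond $\tO(n\alpha^{3/2})$ worst-case requests, even approximate unlearning needs $\Omega(d)$ bits, for every accurate learner whose output has bounded $\ell_1$ norm (Theorem~\ref{thm:lower}). At the statistical rate $\alpha\approx n^{-1/2}$, dimension-free memory therefore serves $\widetilde\Theta(n^{1/4})$ worst-case requests and $\Theta(n)$ random ones.
\item \emph{Unlearning tuning and selection together.} The same shortlists reproduce cross-validation, the choice of penalty, the selected features and the refitted model (Proposition~\ref{prop:cv}).
\end{itemize}

\section{Related Work}
Cao and Yang~\cite{cao} unlearn exactly by subtracting from stored sums, which for least squares takes $O(d^2)$ memory. Other exact methods randomize the learner so that recomputation is rare, and keep the data for when it is needed~\cite{ginart,ullah}. Newton-type methods~\cite{guo,sekhari,sw} give approximate guarantees from a Hessian and added noise. Later work treats smooth objectives with $d$ proportional to $n$~\cite{zou} and finds near-optimal rates for smooth strongly convex losses~\cite{regehr}. These methods do not give memory sublinear in $d$.

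Two approaches do. The closest to ours is differential privacy (DP), whose deletion capacity was studied in~\cite{sekhari,huang}. The private Frank--Wolfe algorithm of Talwar, Thakurta and Zhang~\cite{ttz} returns a sparse model with excess empirical risk $\tO((n\epsilon)^{-2/3})$. By group privacy it approximately unlearns $\widetilde\Omega(n\alpha^{3/2})$ records while ignoring the requests. The second approach assumes conditions on the design under which the support does not move, as is done for private feature selection~\cite{smith} and approximate cross-validation~\cite{stephenson}. We allow the support to change at every request.

Memory lower bounds are known for classification tasks and realizability testing~\cite{ghazi,chera}, and for specified learners~\cite{radic}. Ours concerns convex learning and lets the learner be designed with unlearning in mind. Cianfarani and Cohen~\cite{cian} show that the way requests are chosen affects accuracy. Our results show that it also affects memory.

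Our tools have several precedents. Random penalty and observation weights appear in~\cite{mb,ng}, and discarding features by their scores is the idea behind screening rules~\cite{elghaoui,strong}. Our count of near-active features uses the exponential shift of~\cite{kv}, the conditioning argument of~\cite{bv} and an enumeration like that of~\cite{matousek}. The shifted entropy is familiar from online algorithms~\cite{bcn}. Gaussian concentration was applied to penalized fits in~\cite{bt}. The lower bound ends with the standard argument for the index problem~\cite{knr}.

\section{Methods and Results}
\paragraph{Learning} A dataset $S$ consists of $n\ge16$ records $z_i=(x_i,y_i)$ with $x_i\in[-1,1]^d$. The goal is to compete with all parameters satisfying $\|\theta\|_1\le B$. Write $\bB=B+1$.

\begin{assumption}\label{ass}
The loss is $\ell(z,\theta)=\phi(y,x^\top\theta)$, where $\phi(y,\cdot)$ is nonnegative, convex and twice differentiable, and $\phi(y,0)\le1$. On $[-\bB,\bB]$ it satisfies $|\phi'|\le L$ and $0<\mu\le\phi''\le H$.
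\end{assumption}

We make this assumption throughout. It covers the logistic loss and the squared loss with $|y|\le1$. It concerns only the scalar function $\phi$, so the empirical risk need not be strongly convex. Constants written $C,C_0$ or $O(\cdot)$ depend only on $B,L,\mu,H$, and a tilde hides powers of $\log(dn)$. We treat minimizers of convex programs as computed exactly.

\paragraph{Unlearning} A learner $A$ takes an unordered dataset, publishes a model and keeps a \emph{state}, which includes that model. A removal mechanism $M$ sees only the state and the records $U$ to be deleted. Each record may carry an independent random \emph{tag}, drawn when it is collected and presented with its request. A tag is a ticket in the sense of~\cite{ghazi}, except that it carries no information about the data. Ours have $O(\log n)$ bits.

\begin{definition}[$(\epsilon,\delta)$-unlearning~\cite{guo,sekhari}]\label{def}
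The pair $(A,M)$ $(\epsilon,\delta)$-unlearns $U\subseteq S$ if, for every event $E$,
\[
P\big(M(U,\mathrm{state}(S))\in E\big)\le e^\epsilon P\big(A(S\setminus U)\in E\big)+\delta,
\]
and the same holds with the two outputs exchanged. Any noise added on an empty request is counted as part of $A$.
\end{definition}

We call an output \emph{exact} if it equals the model obtained by retraining with the same random seeds. For a fixed request, exactness with probability $1-\delta$ implies $(0,\delta)$-unlearning.

\subsection{Unlearning models obtained via $\ell_1$ regularization}
Let $m$ be a budget for worst-case requests. Put $q=\lceil\log_2(2dn)\rceil$ and choose $\beta$ and $\lambda$ with
\begin{equation}\label{eq:beta}
C_0\max\Big\{\sqrt{q/n},\ (qm/n)^{2/3}\Big\}\le\beta\le1,\qquad \lambda=q\beta,
\end{equation}
where $C_0$ is sufficiently large. The numbers $n$ and $\beta$ are public parameters of the learner and do not change on retraining.

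Write $\theta(u)=u^+-u^-$ for $u=(u^+,u^-)\in\R_+^{2d}$. Given record weights $w\in[0,1]^n$, the learner minimizes $G_w(u)+\sum_j\lambda_ju_j$ over $u\ge0$, where
\begin{equation}\label{eq:obj}
G_w(u)=\frac1n\sum_{i=1}^nw_i\,\ell(z_i,\theta(u))+\Big(\sum_ju_j-B\Big)_+^2+\sum_j\chi(u_j).
\end{equation}
The middle term keeps the norm bounded. There are three further changes to the Lasso.

\emph{Geometric penalties.} Set $\lambda_j=\lambda+\beta\xi_j$, with independent $\xi_j\in\{0,\dots,q\}$ and $P(\xi_j\le t)=2^{t-q}$ for $t=0,\dots,q$. Then a feature cannot be much more likely to be nearly selected than to be selected.

\emph{A shifted entropy.} Set $\chi(t)=\beta\int_0^t\ln(1+v/\beta)\,dv$. This supplies strong convexity in the $\ell_1$ norm on small supports. Since $\chi''\le1$, it does not destroy sparsity.

\emph{Weights that track the sample size.} With $D=\lceil4\ln n\rceil$, define the polynomial
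\[
p(x)=\E\big(1-4\,\mathrm{Bin}(D,x)/D\big)_+,\qquad x\in[0,1].
\]
Tags $\tau_i$ are uniform on $\{0,\frac1n,\dots,\frac{n-1}n\}$. When training on $R\subseteq S$, the weights are
\[
w_i(R)=p\big(|R|\tau_i/n\big)^2\ \text{ for }i\in R,\qquad w_i(R)=0\ \text{ otherwise}.
\]
As random records leave, the others gain weight, and the law of the whole weight vector stays nearly fixed.

For $J\subseteq[2d]$, let $u^J(w)$ be the minimizer under the added constraint $u_J=0$. It exists and is unique because the objective is coercive and strictly convex. Comparison with $u=0$ gives $\|u^J(w)\|_1\le\bB$. Its \emph{scores} are $c^J(w)=-\nabla G_w(u^J(w))\in\R^{2d}$, and it is characterized by
\begin{equation}\label{eq:kkt}
c^J_j\le\lambda_j\quad\text{and}\quad(\lambda_j-c_j^J)\,u_j^J=0\qquad\text{for all }j\notin J.
\end{equation}
We omit $J$ when it is empty and write $u(R),c(R)$ when $w=w(R)$. The learner returns $\hat\theta(R)=\theta(u(R))$. At most one of the two coordinates of a feature is positive, since lowering both would improve the objective. Finally, put $\bH=H+3$ and $s_*=\bH\bB/\beta$.

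\begin{algorithm}[ht]
\caption{Online unlearning from a shortlist}\label{alg}
\textbf{Training.}
\begin{enumerate}[leftmargin=20pt,nosep]
\item Publish $\hat\theta(S)$ and form $T_0=\{j:c_j(S)>\lambda_j-2\beta\}$.
\item Set $T=T_0$ if $|T_0|\le1024\,q^2s_*$, and $T=[2d]$ otherwise. Let $v_i$ consist of $y_i$ and the features of $x_i$ that have a coordinate in $T$.
\item Store $T$, $(\xi_j)_{j\in T}$ and the number of records. For the squared loss, store $\Sigma_r=\sum_i\tau_i^rv_iv_i^\top$ for $r=0,\dots,2D$. For other losses, store the pairs $(v_i,\tau_i)$.
\end{enumerate}
\textbf{On a request $(z_i,\tau_i)$, leaving the records $R$.}
\begin{enumerate}[leftmargin=20pt,nosep]
\item Decrease the count. Subtract $\tau_i^rv_iv_i^\top$ from each $\Sigma_r$, or discard $(v_i,\tau_i)$.
\item Minimize the objective with weights $w(R)$ over the coordinates in $T$, and publish the resulting $\theta$.
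\end{enumerate}
\end{algorithm}

For the squared loss the last step needs only the stored matrices. Indeed, if $p(x)^2=\sum_ra_rx^r$, then $\sum_iw_i(R)v_iv_i^\top=\sum_ra_r(|R|/n)^r\Sigma_r$.

\paragraph{Guarantees} The coefficients of a Lasso can be very sensitive to the data. Our analysis controls the scores instead.

\begin{lemma}[Sensitivity of the scores]\label{lem:sens}
Let $\Gamma=2L(1+\sqrt{\bH/\mu})$. For all $w,w'\in[0,1]^n$ and all $J$,
\begin{align}
\|c^J(w)-c^J(w')\|_\infty&\le\frac{\Gamma}{\sqrt n}\,\|\sqrt w-\sqrt{w'}\|_2,\label{eq:l2}\\
\|c^J(w)-c^J(w')\|_\infty&\le\frac Ln\,\|w-w'\|_1\Big(1+\sqrt{2s_*+\bH|J^c|}\Big).\label{eq:l1}
\end{align}
\end{lemma}

Inequality~\eqref{eq:l1} handles worst-case requests. Inequality~\eqref{eq:l2} leads to the following bound for random ones.

\begin{lemma}[Scores under random deletion]\label{lem:conc}
Fix $S$, the penalties and $k\ge n/2$. Let $R$ be a uniformly random $k$-subset of $S$, independent of the tags. With probability at least $1-n^{-5}$, $\|c(R)-c(S)\|_\infty\le32\Gamma\sqrt{q/n}$.
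\end{lemma}

\begin{lemma}[Length of the shortlist]\label{lem:size}
For every $S$ and every integer $r\ge1$,
\begin{gather*}
\E|T_0|\le4\,\E\|\hat\theta(S)\|_0+3,\qquad \E|T_0|\le8\,\E\,|\{j:u_j(S)>\beta/\bH\}|+7,\\
P\big(|T_0|>256\,r^2s_*\big)\le2^{-r}.
\end{gather*}
\end{lemma}

Call two subsets of $S$ \emph{$m$-close} if their symmetric difference has at most $m$ elements. Draw a uniformly random ordering of $S$, independent of the seeds, and let $R_t$ be what remains after its first $t$ records leave.

\begin{theorem}[Unlearning and memory]\label{thm:main}
Under~\eqref{eq:beta}, Algorithm~\ref{alg} has the following properties on every dataset $S$.
\begin{enumerate}[label=(\alph*),leftmargin=20pt]
\item With probability one, its output is exact after every sequence of at most $m$ requests.
\item With probability at least $1-n^{-4}$, its output is exact simultaneously for all retained sets that are $m$-close to some $R_t$ with $t\le n/2$.
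\item $\E|T|\le4\,\E\|\hat\theta(S)\|_0+4$ and $\E|T|^2=O(\beta^{-2})$. The state consists of $O((|T|+1)^2\log n)$ numbers for the squared loss and $O(n(|T|+1))$ numbers otherwise.
\end{enumerate}
\end{theorem}

Part (b) covers a random stream interleaved with $m$ requests chosen with full knowledge of the data and seeds. If the records are i.i.d., symmetry lets us replace the random ordering by any fixed one, with the probability then also taken over the data.

\begin{theorem}[Generalization]\label{thm:gen}
Suppose~\eqref{eq:beta} holds and the records are independent. Fix an index set $R$ with $|R|\ge n/2$, and let $F(\theta)=|R|^{-1}\sum_{i\in R}\E\,\ell(z_i,\theta)$. Fix $\theta^\circ$ with $\|\theta^\circ\|_1\le B$. With probability at least $1-n^{-5}$, every $R'$ that is $m$-close to $R$ satisfies
\[
F(\hat\theta(R'))-F(\theta^\circ)=O(\lambda).
\]
Suppose also that $\theta^\circ$ is supported on a set $I$ of size $s_0\ge1$, and that for some $\kappa\in(0,1]$ we have $F(\theta)-F(\theta^\circ)\ge\kappa\|(\theta-\theta^\circ)_I\|_2^2$ whenever $\|\theta\|_1\le\bB$. Then the bound improves to $O(s_0\lambda^2/\kappa)$. If this condition holds for $R=S$, then $\E|T|=O(s_0q/\kappa)$.
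\end{theorem}

For i.i.d.\ records $F$ is the population risk, and for deterministic records it is the empirical risk on $R$. The smallest $\beta$ allowed by~\eqref{eq:beta} gives excess risk
\[
O\big(q^{3/2}n^{-1/2}+q^{5/3}(m/n)^{2/3}\big).
\]
The number of random requests does not appear. For sparse least squares with constant $\kappa$ and $m\le n^{1/4}$, the risk is $\tO(s_0/n)$. By Markov's inequality, the state then has $\tO(s_0^2)$ numbers with probability $0.99$. The proofs are in Appendices~\ref{app:main} and~\ref{app:gen}.

\subsubsection{Deletion Capacity}
Deletion capacity~\cite{sekhari} is the number of requests that can be served at a given excess risk. We now show that the worst-case capacity of Algorithm~\ref{alg} cannot be improved, beyond logarithms, with memory $o(d)$.

\begin{theorem}[Deletion capacity upper bound]\label{thm:lower}
For every $K\ge1$ there are $c_K,C_K>0$ with the following property. Consider the squared loss on $[-1,1]^d\times[-1,1]$, and let $\max\{n^{-2/3},d^{-1}\}\le\alpha\le c_K/\ln d$ with $d\ge2$. Suppose that on every dataset of between $n/2$ and $n$ records, $A$ returns $\theta$ with $\|\theta\|_1\le K$ and with expected empirical risk within $\alpha$ of the best in the unit $\ell_1$ ball. Suppose that on datasets of size $n$, the pair $(A,M)$ $(1,\frac1{20})$-unlearns every request of at most
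\[
C_K\,n\alpha^{3/2}\ln d
\]
records. Then, on some dataset, the expected length of the state is at least $d/25$ bits.
\end{theorem}

Lengths refer to any prefix-free encoding. The bound allows tags, shared randomness and unlimited computation, and it uses a single non-adaptive request.

The proof, in Appendix~\ref{app:lower}, builds about $1/\alpha$ separate selection problems. Each is decided by about $n\alpha$ records whose labels have bias about $\sqrt\alpha$. Deleting about $n\alpha^{3/2}$ records can therefore make any chosen feature the right one for its problem. The correct sign of that feature is recorded only in other records, so it must have been stored.

\begin{corollary}[The threshold]\label{cor}
Consider the squared loss with $B=1$ and entries of $O(q)$ bits. There are constants $c,C>0$ such that the following hold when $\max\{Cq^{3/2}n^{-1/2},d^{-1}\}\le\alpha\le c/\ln d$, for learners with $\|\theta\|_1\le2$ and expected excess empirical risk $\alpha$.
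\begin{enumerate}[label=(\roman*),leftmargin=20pt]
\item Any $c\,n\alpha^{3/2}/q^{5/2}$ requests can be served exactly from $O(q^5/\alpha^2)$ bits in expectation. With probability $1-n^{-4}$, the same state also serves $n/2$ random requests exactly.
\item Serving all requests of size $C\,n\alpha^{3/2}\ln d$ or less needs $d/25$ bits, even with $(1,\frac1{20})$-unlearning.
\end{enumerate}
\end{corollary}

\paragraph{Comparison to previous results}
\emph{Assumptions.} The proximal jackknife~\cite{sw} allows any convex regularizer and assumes a loss that is strongly convex in $\theta$. We treat $\ell_1$ penalties and place no condition on the design beyond bounded entries. Our outputs stay sparse because no noise is added to them.

\emph{Computation.} The jackknife stores $d^2$ numbers and solves a proximal problem in $d$ variables for each request. For least squares, Algorithm~\ref{alg} reads $|T|$ features of the deleted record, performs $O(|T|^2\log n)$ operations and solves a convex problem in $|T|$ variables.

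\emph{Unlearning and deletion capacity.} At constant excess risk, \cite{sekhari,sw} obtain capacity of order $n/d^{1/4}$ under Euclidean assumptions. Under our $\ell_1$ assumptions it is $n/\mathrm{polylog}(dn)$. The exponent $3/2$ was already attainable for approximate unlearning through DP~\cite{ttz}, with a smaller state than ours. Corollary~\ref{cor} adds that it is attainable with no error at all, that no state of $o(d)$ bits improves on it, and that random requests are not subject to it.

\begin{remark}[Elastic net]
Adding $\rho\|\theta(u)\|_2^2$ to~\eqref{eq:obj} changes the proof of Theorem~\ref{thm:main} only by replacing $\bH$ with $\bH+2\rho$.
\end{remark}

\section{Unlearning tuned feature selection}
The counterexample of~\cite{sw} arises because a deletion changes the penalty that cross-validation would choose. With a shortlist we can afford to repeat that choice.

Give each record an independent uniform fold label in $\{1,\dots,K\}$, where $5\le K\le n$, as part of its tag. Fix a grid of at most $n$ values of $\beta$ satisfying~\eqref{eq:beta}. The \emph{tuned pipeline} fits $\hat\theta$ for every grid value with each fold held out. It picks the value with the least validation loss and fits $\hat\theta$ on all current records at that value. It may then refit the loss on the selected features. Ties are broken by fixed rules. Let $T_\cup$ be the union over the grid of the shortlists of Algorithm~\ref{alg}.

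\begin{proposition}\label{prop:cv}
For every $S$, with probability at least $1-n^{-2}-Ke^{-n/200}$, every output of the tuned pipeline can be reproduced exactly for all retained sets that are $m$-close to some $R_t$ with $t\le n/4$. The state has $O(K(|T_\cup|+1)^2\log n)$ numbers for the squared loss and $O(n(|T_\cup|+1))$ numbers otherwise.
\end{proposition}

\begin{proof}
Use the same $\xi$ throughout the grid. Let $V_1,\dots,V_K$ be the folds of $S$, and let $V_0=\emptyset$. By Hoeffding's inequality, all folds have at most $n/4$ records except with probability $Ke^{-n/200}$. In that case every $R_t\setminus V_f$ has at least $n/2$ records.

Given its size, $R_t\setminus V_f$ is a uniform subset independent of $\tau$ and $\xi$. There are at most $n^3$ triples $(t,f,\beta)$. So, except with further probability $n^{-2}$, Lemma~\ref{lem:conc} gives $\|c(R_t\setminus V_f)-c(S)\|_\infty\le\beta$ for all of them.

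If $R$ is $m$-close to $R_t$, then $R\setminus V_f$ is $m$-close to $R_t\setminus V_f$. By Lemma~\ref{lem:core} in Appendix~\ref{app:main}, every fit that the pipeline makes on $R$ is supported in $T_\cup$. The fits, their validation losses and the refit can thus be computed from those features. For the squared loss it suffices to keep the matrices $\Sigma_r$ on $T_\cup$ separately for each fold. The matrices $\Sigma_0$ give the validation losses and the refit.
\end{proof}

Leave-one-out cross-validation, as used in~\cite{sw}, costs one unit of the worst-case budget. If we store the columns in $T_\cup$, then Theorem~\ref{thm:main} reproduces it exactly with $m-1$ in place of $m$.

\section{Discussion}
For sparse linear models, the memory needed to unlearn is decided by how many requests can be chosen adversarially. Below about $n\alpha^{3/2}$ such requests, it suffices to remember a few times as many features as were selected, even if half of the users also leave at random. Above that number, the state must hold a constant number of bits for each feature.

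Several limitations remain. Our learner is a randomized variant of the Lasso. Its weights reduce the effective sample size by a constant factor, and its penalty is larger than the usual one by a logarithmic factor. We do not know whether these losses are necessary, and we have not evaluated the method empirically. For losses other than least squares, the state still grows with $n$. The lower bound assumes outputs of bounded $\ell_1$ norm. The nuclear norm, whose solutions rotate as records leave, seems to need a different idea.

As in~\cite{sekhari,sw}, the guarantees concern published models. The shortlist depends on deleted records, just as a stored Hessian does. For adaptive requests we match retraining with the same seeds, whereas~\cite{gupta} asks for a comparison with fresh randomness. Meeting these stronger requirements for linearly many requests in dimension-free memory is open.

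\begin{thebibliography}{99}\small
\bibitem{bv} R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.}, 2006.
\bibitem{bt} P.~Bellec and A.~Tsybakov. Bounds on the prediction error of penalized least squares estimators with convex penalty. In \emph{Modern Problems of Stochastic Analysis and Statistics}, 2017.
\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{bcn} N.~Buchbinder, S.~Chen and J.~Naor. Competitive analysis via regularization. \emph{SODA}, 2014.
\bibitem{cao} Y.~Cao and J.~Yang. Towards making systems forget with machine unlearning. \emph{IEEE S\&P}, 2015.
\bibitem{chera} Y.~Cherapanamjeri, S.~Garg, N.~Rajaraman, A.~Sekhari and A.~Shetty. The space complexity of learning-unlearning algorithms. arXiv:2506.13048, 2025.
\bibitem{cian} C.~Cianfarani and A.~Cohen. Modeling deletion requests in machine unlearning. arXiv:2610.04310, 2026.
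\bibitem{elghaoui} L.~El Ghaoui, V.~Viallon and T.~Rabbani. Safe feature elimination in sparse supervised learning. \emph{Pacific J. Optim.}, 2012.
\bibitem{ghazi} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, A.~Sekhari and C.~Zhang. Ticketed learning-unlearning schemes. \emph{COLT}, 2023.
\bibitem{ginart} A.~Ginart, M.~Guan, G.~Valiant and J.~Zou. Making AI forget you: Data deletion in machine learning. \emph{NeurIPS}, 2019.
\bibitem{guo} C.~Guo, T.~Goldstein, A.~Hannun and L.~van der Maaten. Certified data removal from machine learning models. \emph{ICML}, 2020.
\bibitem{gupta} V.~Gupta, C.~Jung, S.~Neel, A.~Roth, S.~Sharifi-Malvajerdi and C.~Waites. Adaptive machine unlearning. \emph{NeurIPS}, 2021.
\bibitem{huang} Y.~Huang and C.~Canonne. Tight bounds for machine unlearning via differential privacy. arXiv:2309.00886, 2023.
\bibitem{kv} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. Syst. Sci.}, 2005.
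\bibitem{knr} I.~Kremer, N.~Nisan and D.~Ron. On randomized one-round communication complexity. \emph{Comput. Complexity}, 1999.
\bibitem{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 1990.
\bibitem{matousek} J.~Matou\v{s}ek. On geometric optimization with few violated constraints. \emph{Discrete Comput. Geom.}, 1995.
\bibitem{mb} N.~Meinshausen and P.~B\"uhlmann. Stability selection. \emph{J. R. Stat. Soc. B}, 2010.
\bibitem{ng} T.~L.~Ng and M.~Newton. Random weighting in LASSO regression. arXiv:2002.02629, 2020.
\bibitem{radic} L.~Radi\'c, V.~Singhal and A.~Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519, 2026.
\bibitem{regehr} M.~Regehr, G.~Kamath and A.~Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527, 2026.
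\bibitem{sekhari} A.~Sekhari, J.~Acharya, G.~Kamath and A.~T.~Suresh. Remember what you want to forget: Algorithms for machine unlearning. \emph{NeurIPS}, 2021.
\bibitem{smith} A.~Smith and A.~Thakurta. Differentially private feature selection via stability arguments, and the robustness of the Lasso. \emph{COLT}, 2013.
\bibitem{stephenson} W.~Stephenson and T.~Broderick. Approximate cross-validation in high dimensions with guarantees. \emph{AISTATS}, 2020.
\bibitem{sw} V.~M.~Suriyakumar and A.~C.~Wilson. Algorithms that approximate data removal: New results and limitations. \emph{NeurIPS}, 2022. arXiv:2209.12269.
\bibitem{ttz} K.~Talwar, A.~Thakurta and L.~Zhang. Nearly optimal private LASSO. \emph{NeurIPS}, 2015.
\bibitem{strong} R.~Tibshirani, J.~Bien, J.~Friedman, T.~Hastie, N.~Simon, J.~Taylor and R.~J.~Tibshirani. Strong rules for discarding predictors in lasso-type problems. \emph{J. R. Stat. Soc. B}, 2012.
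\bibitem{ullah} E.~Ullah, T.~Mai, A.~Rao, R.~Rossi and R.~Arora. Machine unlearning via algorithmic stability. \emph{COLT}, 2021.
\bibitem{zou} H.~Zou, A.~Auddy, Y.~Kwon, K.~Rahnama Rad and A.~Maleki. Certified data removal under high-dimensional settings. arXiv:2505.07640, 2025.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:sens}: sensitivity of the scores}
We first record three inequalities. Let $w\in[0,1]^n$, and let $u,u'\ge0$ have $\ell_1$ norm at most $\bB$. Write $\theta,\theta'$ for their parameters, and put
\[
g_i=\nabla\ell(z_i,\theta),\qquad g_i'=\nabla\ell(z_i,\theta'),\qquad \Delta_i=\ip{g_i-g_i'}{\theta-\theta'}\ge0 .
\]
Assumption~\ref{ass} gives, for $\hat g_i\in\{g_i,g_i'\}$,
\begin{equation}\label{eq:one}
\|\hat g_i\|_\infty\le L,\qquad\|g_i-g_i'\|_\infty^2\le H\Delta_i,\qquad\ip{\hat g_i}{\theta-\theta'}^2\le(L^2/\mu)\Delta_i .
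\end{equation}

Let $P=\nabla G_w(u)-\nabla G_w(u')$ and $\mathcal D=\ip P{u-u'}$. Split $\mathcal D=\mathcal D_1+\mathcal D_2+\mathcal D_3$ according to the three terms of~\eqref{eq:obj}. Each part is nonnegative, and $\mathcal D_1=\frac1n\sum_iw_i\Delta_i$. The corresponding parts of $P$ have sup norm at most $\sqrt{H\mathcal D_1}$, $\sqrt{2\mathcal D_2}$ and $\sqrt{\mathcal D_3}$. The first bound follows from~\eqref{eq:one} and Cauchy--Schwarz. The other two hold because $t\mapsto2(t-B)_+$ and $\chi'$ are nondecreasing with Lipschitz constants $2$ and $1$. By Cauchy--Schwarz again,
\begin{equation}\label{eq:coco}
\|P\|_\infty^2\le\bH\,\mathcal D .
\end{equation}

Since $\chi''(t)=\beta/(\beta+t)$, we have $\mathcal D_3\ge\sum_j(u_j-u_j')^2/(1+(u_j+u_j')/\beta)$. If $u$ and $u'$ both vanish on $J$, Cauchy--Schwarz gives
\begin{equation}\label{eq:sc}
\|u-u'\|_1^2\le\big(|J^c|+2\bB/\beta\big)\,\mathcal D .
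\end{equation}

Now take $u=u^J(w)$ and $u'=u^J(w')$. Define $P$ and $\mathcal D$ as above, but with the weights $\bar w_i=\max(w_i,w_i')$. Let $\hat g_i=g_i'$ if $w_i\ge w_i'$, and $\hat g_i=g_i$ otherwise. Then $w_ig_i-w_i'g_i'=\bar w_i(g_i-g_i')+(w_i-w_i')\hat g_i$, so
\[
c^J(w')-c^J(w)=P+(Q,-Q),\qquad Q=\frac1n\sum_i(w_i-w_i')\hat g_i .
\]
By~\eqref{eq:kkt}, $\ip{c^J(w')-c^J(w)}{u-u'}\le0$. Together with~\eqref{eq:coco}, this gives
\begin{equation}\label{eq:master}
\mathcal D\le|\ip Q{\theta-\theta'}|,\qquad\|c^J(w)-c^J(w')\|_\infty\le\sqrt{\bH\mathcal D}+\|Q\|_\infty .
\end{equation}

For~\eqref{eq:l2}, put $a=\|\sqrt w-\sqrt{w'}\|_2/\sqrt n$ and use $|w_i-w_i'|\le2\sqrt{\bar w_i}\,|\sqrt{w_i}-\sqrt{w_i'}|$. By~\eqref{eq:one} and Cauchy--Schwarz, $\|Q\|_\infty\le2La$ and $|\ip Q{\theta-\theta'}|\le2La\sqrt{\mathcal D/\mu}$. Hence $\sqrt{\mathcal D}\le2La/\sqrt\mu$, and~\eqref{eq:master} gives~\eqref{eq:l2}.

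For~\eqref{eq:l1}, combine $\mathcal D\le\|Q\|_\infty\|u-u'\|_1$ with~\eqref{eq:sc} to get $\sqrt{\mathcal D}\le\|Q\|_\infty(|J^c|+2\bB/\beta)^{1/2}$. Then use $\|Q\|_\infty\le L\|w-w'\|_1/n$ in~\eqref{eq:master}. \qed

\subsection{Proof of Lemma~\ref{lem:conc}: scores under random deletion}
We compare $w(R)$ with a vector of independent weights whose law does not depend on $k$.

The function $p$ is the Bernstein polynomial of $f(x)=(1-4x)_+$. It takes values in $[0,1]$, and $p'(x)=D\,\E[f(\frac{Y+1}D)-f(\frac YD)]\in[-4,0]$, where $Y\sim\mathrm{Bin}(D-1,x)$. Jensen's inequality gives $p\ge f$, and Hoeffding's inequality gives $p(\frac12)\le e^{-D/8}\le n^{-1/2}$. Let $\psi(x)=p(x)-p(\frac12)$ for $x\le\frac12$, and $\psi(x)=0$ for $x>\frac12$. Then $\psi$ is $4$-Lipschitz on $[0,\infty)$, and $|p-\psi|\le n^{-1/2}$ on $[0,1]$. Put $\Lambda=4q$.

\emph{Independent weights.} Let $X_1,\dots,X_n$ be i.i.d.\ uniform on $[0,1]$. Put $w_i^\circ=\psi(X_i)^2$ and $\bar c=\E\,c(w^\circ)$. Write each $X_i$ as the normal distribution function of a standard Gaussian. By~\eqref{eq:l2}, each $c_j(w^\circ)$ is a $2\Gamma/\sqrt n$-Lipschitz function of these Gaussians. A $\sigma$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2\sigma^2}$~\cite{blm}. Therefore
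\[
P\big(\|c(w^\circ)-\bar c\|_\infty>3\Gamma\sqrt{\Lambda/n}\big)\le4de^{-\Lambda}.
\]

\emph{Coupling.} Let $X_*$ be the $(k+1)$st smallest $X_i$, with $X_*=1$ if $k=n$. Let $R$ index the $k$ smallest values, and put $\tau_i=\lfloor nX_i/X_*\rfloor/n$ for $i\in R$. Then $R$ is a uniform $k$-subset, and given $R$ these tags are independent and uniform. So $w(R)$ has the correct law.

Put $\zeta=|X_*-k/n|$. The Dvoretzky--Kiefer--Wolfowitz inequality~\cite{massart} gives $\zeta\le\sqrt{\Lambda/2n}$ except with probability $2e^{-\Lambda}$. Let $X_i'=kX_i/(nX_*)$. For $i\in R$ we have $|\sqrt{w_i(R)}-\psi(X_i')|\le4/n+n^{-1/2}$. For $i\notin R$ we have $X_i'\ge k/n\ge\frac12$, so both terms vanish.

Also $X_i=(nX_*/k)X_i'$, and the factor is within $2\zeta$ of $1$. If $X_i'\le\frac12$, then $|X_i-X_i'|\le\zeta$. If $X_i'>\frac12$, then $X_i\ge\frac12-\zeta$. In either case $|\psi(X_i)-\psi(X_i')|\le4\zeta$. Hence $\|\sqrt{w(R)}-\sqrt{w^\circ}\|_\infty\le5\sqrt{\Lambda/n}$, and~\eqref{eq:l2} yields
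\[
P\big(\|c(R)-\bar c\|_\infty>8\Gamma\sqrt{\Lambda/n}\big)\le6de^{-\Lambda}.
\]

This statement concerns only the law of $w(R)$, and $\bar c$ does not depend on $k$. Apply it to the given $k$ and to $k=n$. The lemma follows because $12de^{-4q}\le12d(2dn)^{-5}\le n^{-5}$. \qed

\subsection{Proof of Lemma~\ref{lem:size}: length of the shortlist}
Condition on the tags, so that only the penalties are random. We use two facts. First, for every real $t$ and integer $a\ge0$,
\begin{equation}\label{eq:shift}
P(\lambda_j<t+a\beta)+2^{-q}\le2^a\big(P(\lambda_j<t)+2^{-q}\big).
\end{equation}
The case $a=1$ is immediate from the law of $\xi_j$, and the rest follows by induction. Second, for $J\subseteq J'$,
\begin{equation}\label{eq:remove}
\|c^J-c^{J'}\|_\infty\le\bH\sum_{j\in J'\setminus J}u_j^J .
\end{equation}
To see this, apply~\eqref{eq:coco} with $\mathcal D=\sum_j(c_j^{J'}-c_j^J)(u_j^J-u_j^{J'})$. Terms with $j\in J$ vanish, and terms with $j\notin J'$ are nonpositive by~\eqref{eq:kkt}. Each remaining term is at most $\|c^J-c^{J'}\|_\infty u_j^J$.

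\emph{Expectation.} The number $b_j=c_j^{\{j\}}$ does not depend on $\lambda_j$. If $\lambda_j\ge b_j$, then~\eqref{eq:kkt} shows $u=u^{\{j\}}$, so $u_j=0$ and $c_j=b_j$. If $\lambda_j<b_j$, then $c_j\le\lambda_j$ and~\eqref{eq:remove} give $u_j\ge(b_j-\lambda_j)/\bH>0$, so $c_j=\lambda_j$. Consequently
\[
j\in T_0\iff\lambda_j<b_j+2\beta,\qquad u_j>0\iff\lambda_j<b_j,\qquad\lambda_j<b_j-\beta\ \Longrightarrow\ u_j>\beta/\bH .
\]
Apply~\eqref{eq:shift} conditionally on the other penalties, with $a=2$ and with $a=3$. Summing over $j$ and using $2d\cdot2^{-q}\le1$ gives the two bounds on $\E|T_0|$.

\emph{Tail.} Call $j$ \emph{heavy for $J$} if $u_j^J\ge\beta/(r\bH)$. At most $h=rs_*$ coordinates are heavy for any $J$. Let $Z=\{j:\xi_j=0\}$. For $0\le i\le r$, define two counts of sets $J\subseteq[2d]$ of size $i$:
\begin{align*}
N_i&=\#\{J:\lambda_j<c_j^J+3\beta\text{ for all }j\in J\},\\
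N_i'&=\#\{J:\lambda_j<c_j^J-\beta\text{ for all }j\in J\setminus Z\}.
\end{align*}

Take an $r$-subset $W$ of $T_0$. Starting from $J=\emptyset$, add to $J$ an element of $W\setminus J$ that is not heavy for $J$, as long as one exists. By~\eqref{eq:remove} each step moves the scores by less than $\beta/r$. So the final $J$ is counted by $N_{|J|}$, and all of $W\setminus J$ is heavy for it. Therefore
\[
\binom{|T_0|}r\le\sum_{i=0}^rh^{r-i}N_i .
\]

The vector $c^J$ does not depend on $(\lambda_j)_{j\in J}$. By~\eqref{eq:shift} with $a=4$,
\[
P(\lambda_j<t+3\beta)\le32\,P(\lambda_j<t-\beta\text{ or }\xi_j=0).
\]
Conditioning on the penalties outside $J$ and multiplying over $j\in J$ gives $\E N_i\le32^i\,\E N_i'$.

Next let $J$ be counted by $N_i'$, and let $J\cap Z\subseteq J_1\subsetneq J$. Some element of $J\setminus J_1$ is heavy for $J_1$. Otherwise~\eqref{eq:remove} would give $c_j^{J_1}>c_j^J-\beta>\lambda_j$ for $j\in J\setminus J_1$, contradicting~\eqref{eq:kkt}. So $J$ can be listed in an order in which each element lies in $Z$ or is heavy for the set of its predecessors. It follows that $N_i'\le(h+|Z|)^i$.

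The variable $|Z|$ is binomial with mean at most $1$. Hence $\E|Z|^r$ is at most the number of partitions of $[r]$, which is at most $r^r$. By Minkowski's inequality and $s_*\ge1$,
\[
\E\binom{|T_0|}r\le2\cdot32^r(h+r)^r\le2(64rs_*)^r .
\]
If $|T_0|>256r^2s_*$, then $\binom{|T_0|}r\ge(|T_0|/r)^r>(256rs_*)^r$. Markov's inequality bounds the probability of this event by $2\cdot4^{-r}\le2^{-r}$. \qed

\subsection{Proof of exactness and of the memory bound}
\begin{lemma}\label{lem:core}
If $\|c(R)-c(S)\|_\infty\le\beta$, then $u(R')$ is supported in $T$ for every $R'$ that is $m$-close to $R$.
\end{lemma}

\begin{proof}
We may assume $T=T_0$ and $|T|\le1024q^2s_*$. Let $J=T^c$. For $j\in J$ we have $c_j(R)\le\lambda_j-\beta$, so $u_j(R)=0$. Hence $u(R)=u^J(w(R))$.

The sizes of $R$ and $R'$ differ by at most $m$, and $p^2$ is $8$-Lipschitz. So the weight of each common record changes by at most $8m/n$, and
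\begin{equation}\label{eq:9m}
\|w(R)-w(R')\|_1\le9m .
\end{equation}
By~\eqref{eq:l1} and~\eqref{eq:beta}, with $C_0$ large,
\[
\|c^J(w(R'))-c(R)\|_\infty\le\frac{Cqm}{n\sqrt\beta}\le\beta .
\]
Thus $c_j^J(w(R'))\le\lambda_j$ for $j\in J$ as well. So $u^J(w(R'))$ satisfies~\eqref{eq:kkt} for the unrestricted problem, and it equals $u(R')$.
\end{proof}

The output of Algorithm~\ref{alg} is exact whenever the retrained solution is supported in $T$. Part (a) is therefore Lemma~\ref{lem:core} with $R=S$. For part (b), take $C_0\ge32\Gamma$, apply Lemma~\ref{lem:conc} to each $R_t$, and use a union bound followed by Lemma~\ref{lem:core}.

For part (c), Lemma~\ref{lem:size} with $r=2q$ gives $P(T\ne T_0)\le(2d)^{-2}$. So $\E|T|\le\E|T_0|+1$ and $\E|T|^2\le\E|T_0|^2+1$. The same lemma bounds $\E|T_0|$ and gives
\[
\E|T_0|^2\le\sum_{r\ge0}\big(256(r+1)^2s_*\big)^2\,2^{-r}=O(\beta^{-2}).
\]
The size of the state can be read from Algorithm~\ref{alg}. \qed

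\section{Proof of Theorem~\ref{thm:gen}}\label{app:gen}
Let $k=|R|$ and $\omega=\frac kn\E\,p(k\tau_1/n)^2$. Since $p$ is nonincreasing and $p(x)\ge(1-4x)_+$, we have $\omega\ge\int_0^{k/n}p^2\ge\frac1{12}$. Write $\hat F_{R'}(\theta)=\frac1n\sum_iw_i(R')\ell(z_i,\theta)$, so that $\E\hat F_R=\omega F$. For each feature $j$, define
\[
Y_j=\sup_{\|\theta\|_1\le\bB}|\partial_j\hat F_R(\theta)-\omega\,\partial_jF(\theta)| .
\]

The maps $t\mapsto w_ix_{ij}(\phi'(y_i,t)-\phi'(y_i,0))$ are $H$-Lipschitz on $[-\bB,\bB]$ and vanish at $0$. With independent random signs $\varepsilon_i$, symmetrization and the contraction inequality~\cite[Theorem 4.12]{lt} give
\[
\E Y_j\le\frac{2L}{\sqrt n}+\frac{4H\bB}n\,\E\Big\|\sum_{i\in R}\varepsilon_ix_i\Big\|_\infty\le\frac{2L+4H\bB\sqrt{2\ln(2d)}}{\sqrt n}.
\]
Changing one tagged record changes $Y_j$ by at most $2L/n$. By the bounded differences inequality~\cite{blm}, $\max_jY_j\le C\sqrt{q/n}$ except with probability $de^{-4q}\le n^{-5}$. By~\eqref{eq:9m}, replacing $R$ with an $m$-close $R'$ changes each partial derivative by at most $9Lm/n$. So on this event, for $C_0$ large,
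\[
\|\nabla\hat F_{R'}(\theta)-\omega\nabla F(\theta)\|_\infty\le\lambda/2\qquad\text{for all such }R'\text{ and all }\|\theta\|_1\le\bB .
\]

For $C_0\ge\bB$ we have $\chi'\le\beta\ln(1+\sqrt n)\le\lambda$ on $[0,\bB]$. So $t\mapsto\lambda_jt+\chi(t)$ has slope between $\lambda$ and $3\lambda$ there. Compare the objective at $u(R')$ with its value at the positive and negative parts of $\theta^\circ$, where the middle term of~\eqref{eq:obj} vanishes. With $v=\hat\theta(R')-\theta^\circ$ and any $I$ containing the support of $\theta^\circ$,
\[
\hat F_{R'}(\hat\theta(R'))-\hat F_{R'}(\theta^\circ)\le3\lambda\|v_I\|_1-\lambda\|v_{I^c}\|_1 .
\]
Integrating the gradient bound along the segment between the two parameters gives
\begin{equation}\label{eq:basic}
\omega\big(F(\hat\theta(R'))-F(\theta^\circ)\big)+\tfrac12\lambda\|v_{I^c}\|_1\le\tfrac72\lambda\|v_I\|_1 .
\end{equation}
Since $\|v\|_1\le2B+1$, the excess risk is at most $42(2B+1)\lambda$.

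Under the growth condition, the first term of~\eqref{eq:basic} is at least $\omega\kappa\|v_I\|_1^2/s_0$. So $\|v_I\|_1\le42\lambda s_0/\kappa$. The excess risk is then at most $42^2\lambda^2s_0/\kappa$, and $\|v_{I^c}\|_1\le7\|v_I\|_1$.

Finally take $R'=R=S$. On the same event, the number of coordinates of $u(S)$ above $\beta/\bH$ is at most $s_0+\bH\|v_{I^c}\|_1/\beta=O(s_0q/\kappa)$. Off this event it is at most $s_*=O(\sqrt n)$. Lemma~\ref{lem:size} and $\E|T|\le\E|T_0|+1$ complete the proof. \qed

\section{Proof of the Deletion Capacity Bounds}\label{app:lower}
\subsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{Parameters.} Put $c_0=10^{-9}$ and $\gamma=1/(25000K)$. Let $N$ be the power of $4$ in $(c_0/(4\alpha),c_0/\alpha]$. Let $r$ be the power of $2$ in $(4\gamma^{-2}\ln d,\,8\gamma^{-2}\ln d]$. For $c_K$ small, $r\le N$. Split $[N]$ into $J=N/r$ blocks of size $r$, and set
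\[
Q=\Big\lfloor\frac{d-N}J\Big\rfloor,\qquad\nu=\Big\lfloor\frac n{16N}\Big\rfloor,\qquad g=\Big\lfloor\frac\nu{100\sqrt N}\Big\rfloor,\qquad m_0=4gr .
\]
The hypotheses give $d\ge N/c_0$ and $n\ge(N/c_0)^{3/2}$. Hence
\[
JQ\ge\frac d2,\qquad\nu\ge\frac n{32N},\qquad g\ge\frac\nu{200\sqrt N},\qquad m_0\le\frac{rn}{400N^{3/2}}\le\min\Big\{\frac n{400},\,C_Kn\alpha^{3/2}\ln d\Big\}.
\]

Choose codewords $e^1,\dots,e^Q\in\{\pm1\}^r$ with $|\ip{e^l}{e^{l'}}|\le\gamma r$ for $l\ne l'$. They exist because a random choice fails with probability at most $Q^2e^{-\gamma^2r/2}<1$.

Let $\mathsf H$ be the $N\times N$ Sylvester--Hadamard matrix, which is symmetric with $\mathsf H^2=NI$. There is a diagonal sign matrix $\mathsf E$ such that $\mathsf{HEH}/\sqrt N$ has entries $\pm1$. For $N=4$ take $\mathsf E=\mathrm{diag}(-1,1,1,1)$, which gives $\mathsf{HEH}/2=2I-\mathbf 1\mathbf 1^\top$. For larger $N$ take tensor powers.

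\paragraph{Datasets.} An instance consists of signs $\sigma\in\{\pm1\}^{J\times Q}$ and, for each block $b$, a level $\nu_b$ and an index $l_b\in[Q]$. Under the \emph{reference law} these are independent and uniform, with $\nu_b\in\{\nu+1,\dots,2\nu\}$.

There are $N$ features with coefficients $\eta$, and $JQ$ features with coefficients $\vartheta=(\vartheta_{bl})$. Any remaining features are zero. Let $W$ be the $N\times JQ$ matrix whose column $(b,l)$ is $\sigma_{bl}e^l/r$ on block $b$ and zero elsewhere. The dataset has three kinds of records.
\begin{enumerate}[leftmargin=20pt]
\item Each row of $[\,\mathsf{HE},\ -\mathsf{HEH}W/\sqrt N\,]$ appears $\lceil n/(2N)\rceil$ times with label $0$. Its entries lie in $[-1,1]$ because the columns of $W$ have $\ell_1$ norm $1$.
\item For each $a$ in block $b$ and each $y=\pm1$, row $a$ of $[\,\mathsf H,\ 0\,]$ appears $\nu_b+yg\,e_a^{l_b}$ times with label $y$. Here codewords are indexed by the elements of the block.
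\item All-zero records bring the size up to $n$ or to $n-m_0$, as specified below.
\end{enumerate}
The first two kinds number at most $3n/4+N\le n-m_0$, so both sizes are possible.

\paragraph{An accurate model reveals a sign.} Consider an instance in the support of the reference law. The mean labels of the second kind are $\bar y_a=g\,e_a^{l_b}/\nu_b$, and
\[
\frac1{400\sqrt N}\le\frac g{\nu_b}\le\frac1{100\sqrt N}.
\]
Up to a constant, the total squared loss is
\[
\Big\lceil\frac n{2N}\Big\rceil\,\|\mathsf H\eta-\sqrt NW\vartheta\|_2^2+\sum_b\sum_{a\in b}2\nu_b\big((\mathsf H\eta)_a-\bar y_a\big)^2 .
\]
Both terms vanish when $\eta=\mathsf H\bar y/N$, $\vartheta_{bl_b}=\sigma_{bl_b}rg/(\nu_b\sqrt N)$ and the other $\vartheta_{bl}$ are zero. This point lies in the unit $\ell_1$ ball, because $\|\eta\|_1\le\sqrt N\|\eta\|_2=\|\bar y\|_2\le\frac1{100}$ and $\|\vartheta\|_1\le\frac1{100}$.

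For any parameter put $\varrho=\sqrt NW\vartheta-\bar y$. All multipliers in the loss are at least $2\nu$, so its excess empirical risk is at least $\nu\|\varrho\|_2^2/n\ge\|\varrho\|_2^2/(32N)$. The output of $A$ therefore satisfies $\E\|\varrho\|_2^2\le32c_0$.

Let $b$ be an independent uniform block, and let $\varrho_b,\vartheta_b$ denote the parts that belong to it. By Markov's inequality, with probability at least $1-\frac2{25}$,
\[
\|\varrho_b\|_2^2\le800c_0\,r/N\qquad\text{and}\qquad\|\vartheta_b\|_1\le25K\,r/N .
\]
Moreover,
\[
\frac{\ip{\varrho_b}{e^{l_b}}}{\sqrt N}=\sum_l\sigma_{bl}\vartheta_{bl}\frac{\ip{e^l}{e^{l_b}}}r-\frac{rg}{\nu_b\sqrt N}.
\]
So on this event
\begin{equation}\label{eq:sign}
\sigma_{bl_b}\vartheta_{bl_b}\ge\frac r{400N}-\gamma\|\vartheta_b\|_1-\sqrt{\frac rN}\,\|\varrho_b\|_2\ge\frac rN\Big(\frac1{400}-\frac1{1000}-\sqrt{800c_0}\Big)>0 .
\end{equation}

\paragraph{A request can ask for any sign.} Draw $S$ of size $n$ from the reference law, and independently draw $(b,l)$ uniformly from $[J]\times[Q]$. Delete records of the second kind so that the pair $(\nu_b,l_b)$ becomes $(\nu_b-2g,l)$. This is possible because each new count is nonnegative and at most $\nu_b-g$, while each old count is at least $\nu_b-g$. Choose the deleted copies by a fixed rule that ignores tags. The request $U$ has exactly $m_0$ records and does not depend on $\sigma$.

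The dataset $S\setminus U$ is the modified instance at size $n-m_0$. Its index in block $b$ is again uniform, and its level there is shifted by $2g$. So the joint law of the modified instance and $b$ is within total variation $2g/\nu\le0.02$ of the reference law with an independent uniform block. By~\eqref{eq:sign}, $A(S\setminus U)$ has $\sigma_{bl}\vartheta_{bl}\le0$ with probability at most $0.1$. Apply Definition~\ref{def} to each instance and request, and average. The output of $M$ has $\sigma_{bl}\vartheta_{bl}\le0$ with probability at most $0.1e+0.05<\frac13$.

\paragraph{Counting bits.} Let $Z$ be the state of $S$. Let $Y$ consist of the levels and indices of $S$, all tags and any shared randomness. Then $\sigma$ is independent of $Y$, and $(b,l)$ is independent of $(\sigma,Y,Z)$. The request is determined by $Y$ and $(b,l)$. Running $M$ thus guesses each $\sigma_{bl}$ from $(Y,Z)$, with error probabilities $\pi_{bl}$ whose average is below $\frac13$.

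Write $h_2$ for binary entropy. Independence of the signs, Fano's inequality and concavity show that the entropy of $Z$ is at least
\[
I(Z;\sigma\mid Y)\ge\sum_{b,l}I(Z;\sigma_{bl}\mid Y)\ge\sum_{b,l}\big(1-h_2(\pi_{bl})\big)\ge\frac d2\big(1-h_2(\tfrac13)\big)>\frac d{25}.
\]
The expected length of a prefix-free encoding is at least the entropy. Hence some dataset has expected state length at least $d/25$. \qed

\subsection{Proof of Corollary~\ref{cor}}
For (i), take $\beta=\alpha/(C_1q)$ with $C_1$ a large constant. The bounds on $\alpha$ and on the number of requests imply~\eqref{eq:beta}. The learner has $\|\hat\theta\|_1\le2$, and the loss is bounded on this ball. So Theorem~\ref{thm:gen} with deterministic records gives expected excess empirical risk at most $\alpha$ on every dataset of between $n/2$ and $n$ records.

Theorem~\ref{thm:main} gives exactness and an expected $O(q^3/\alpha^2)$ stored numbers. An entry of $\Sigma_r$ is at most $n$ in absolute value and is an integer multiple of $n^{-2D}2^{-O(q)}$, so it takes $O(q^2)$ bits. Each index and each $\xi_j$ takes $O(q)$ bits. The published model is determined by these numbers.

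Part (ii) is Theorem~\ref{thm:lower} with $K=2$. The entries in its construction are multiples of $1/r$, so they have $O(q)$ bits. \qed

\end{document}
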